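# Characterizing Neutral Maximum Likelihood Estimators in Multi-Issue Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which voting rules on a multi-issue domain are maximum likelihood estimators (MLEs) of a correct outcome, for i.i.d. votes with full support. We consider rules that are *neutral* in the weak sense that they ignore the names of the values of each issue.

Our main result is that, when all issues are binary, a neutral rule is an MLE if and only if it is anonymous, consistent and continuous. The ballots may come from any finite language that is closed under renaming values. The same characterization holds for larger issues under a responsiveness condition, which is automatic for Pareto efficient rules on rankings or CP-nets. This extends the characterization of scoring rules by Young and Myerson from one issue to many. In contrast, we show that the lexicographic form of Young's theorem fails with three binary issues.

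We then axiomatize the neutral, responsive MLEs of very weakly decomposable noise models, and the MLEs of distance-based models. Finally, we study neutral MLEs on binary acyclic CP-nets that decide unrelated groups of issues separately and decide a single issue by majority. Exactly one of them is unanimous and depends only on the tallies of local preferences. Each of them is either a simultaneous weighted vote on the issues or NP-hard to compute.

## 1 Introduction

When a group tries to identify a correct decision, its votes can be treated as evidence. A *noise model* gives the probability of each vote under each possible correct decision, and the maximum likelihood estimator for that model is a voting rule. Conitzer and Sandholm [6] asked which rules arise in this way. They observed that every such rule is *consistent*: if two electorates have winners in common, these are the winners of the combined electorate.

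For an unstructured set of alternatives, the converse is classical. Young [20] showed that anonymity, neutrality, consistency and continuity characterize scoring rules (see also Smith [18]), and neutral scoring rules are MLEs [5, 6]. Myerson [14] extended the characterization to arbitrary ballots. Without continuity one obtains lexicographic scores, or more generally scores in an ordered group [17, 20]. All of these theorems require invariance under *every* permutation of the alternatives.

That requirement is unsuitable when a decision consists of several interdependent issues. Preferences are then reported in a compact language such as CP-nets [3], and an arbitrary permutation of the alternatives does not even map CP-nets to CP-nets. The symmetry that remains is the renaming of the values of each issue. For $p$ binary issues, this leaves $2^p$ of the $(2^p)!$ permutations.

Xia, Conitzer and Lang [19] brought the maximum likelihood approach to this setting. They introduced very weakly decomposable and distance-based noise models. On separable profiles they characterized the MLEs of two narrower classes of decomposable models, and they proved that no very weakly decomposable model yields a unanimous sequential rule [12]. Their results do not determine which rules are MLEs once preferences are interdependent.

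Characterizations based on consistency are known for several other structured outcomes, including rankings [21], committees [22] and sets of judgments [15]. Each concerns a particular kind of ballot and uses a further axiom relating ballots to outcomes, such as a Condorcet, dominance or supermajority condition. Conitzer, Rognlie and Xia [5] asked whether such axioms can be dispensed with for rules that output rankings.

In this paper, we show that they can be dispensed with on products of binary issues. A neutral rule is an MLE exactly when it is anonymous, consistent and continuous, whatever the ballots are. The proof starts from Young's separating hyperplanes. With so little symmetry, the difficulty is to show that different hyperplanes come from a single score. We attach a binary matroid to the rule, use a fixed point argument to obtain a relation among the hyperplanes for each circuit, and deduce the existence of a score from the rigidity of binary matroids. We then pass to issues of any size, under a responsiveness condition, by gluing together the scores of binary subdomains.

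Next, we turn to CP-nets. One more axiom, locality, singles out the MLEs of very weakly decomposable models. For binary issues, symmetry between the issues then singles out the distance-based rules.

Finally, we let the number of binary issues vary and require unrelated groups of issues to be decided separately. This leads to a characterization of the threshold-one rule of [19], comparable to Young and Levenglick's characterization of the Kemeny rule [21]. It also leads to a general hardness theorem. NP-hardness was known for particular rules, namely the threshold-one rule and the closely related conditional minisum rule [2, 13]. We derive it from the axioms. Hardness results of this kind have recently been obtained for committee elections [7, 8].

## 2 Technical background

### 2.1 Voting in multi-issue domains

There are $p$ issues, indexed by $[p]=\{1,\dots,p\}$. Issue $i$ has a finite domain $X_i$ with at least two values. The set of alternatives is $X=X_1\times\dots\times X_p$, and $X_{-i}$ is the product of the domains other than $X_i$. The group of *renamings* is $G=\mathrm{Sym}(X_1)\times\dots\times\mathrm{Sym}(X_p)$.

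A *language* is a nonempty finite set $\mathcal L$ of ballots on which $G$ acts. A *profile* is a nonempty finite sequence of ballots. We write $P+Q$ for concatenation and $kP$ for $k$ copies of $P$. A *rule* $r$ assigns a nonempty set $r(P)\subseteq X$ to each profile.

The linear orders on $X$ form a language, and so do the CP-nets. We identify a CP-net $N$ with its local preferences: for each issue $i$ and setting $d\in X_{-i}$, it specifies a linear order $N|_{i:d}$ on $X_i$. Its graph has an edge from $j$ to $i$ if this order depends on $d_j$. The net is *$\mathcal O$-legal* if every edge goes from a smaller issue to a larger one. The acyclic nets and the $\mathcal O$-legal nets are also languages. An acyclic net has a unique *top*, the alternative at which every issue takes its preferred value.

When all issues are binary, we take $X=\{\pm1\}^p$ and identify $G$ with $X$, acting by coordinatewise multiplication. We put $\chi_S(x)=\prod_{i\in S}x_i$ for $S\subseteq[p]$. A CP-net is then given by tables $f_i:X_{-i}\to\{\pm1\}$, where $f_i(d)$ is the preferred value of issue $i$ under $d$.

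### 2.2 Noise models and scoring rules

A *noise model* specifies, for each $x\in X$, a probability distribution $\Pr(\cdot\mid x)$ on ballots. Throughout the paper, all probabilities are positive. The MLE of the model is the rule
$$P\mapsto\arg\max_{x\in X}\prod_{N\in P}\Pr(N\mid x).$$
A *scoring rule* has the form $P\mapsto\arg\max_x\sum_{N\in P}s(N,x)$ for some $s:\mathcal L\times X\to\mathbb R$.

### 2.3 Axioms

**Definition 1** *A rule $r$ is*

- anonymous *if $r(P)$ does not depend on the order of the ballots;*
- neutral *if $r(gP)=g\,r(P)$ for all $g\in G$;*
- consistent *if $r(P+Q)=r(P)\cap r(Q)$ whenever this intersection is nonempty;*
- continuous *if, for all $P$ and $Q$, we have $r(kP+Q)\subseteq r(P)$ for all sufficiently large $k$.*

Neutrality does not require different issues to be treated alike.

**Example 1** *Consider sequential majority voting on two binary issues, with both branches of each tie followed. Let $P$ and $Q$ each consist of two voters who disagree on the first issue. Those in $P$ want $x_2=1$, and those in $Q$ want $x_2=x_1$. The only common winner is $(1,1)$, but $(-1,1)$ also wins in $P+Q$. So this rule is not consistent.*

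## 3 Characterizations of neutral MLEs

We begin with binary issues, where no additional assumption is needed.

**Theorem 1** *Suppose that all issues are binary. For a neutral rule $r$ on any language, the following are equivalent.*

1. *$r$ is the MLE of some noise model.*
2. *$r$ is a scoring rule.*
3. *$r$ is anonymous, consistent and continuous.*

The substance of the theorem is that (3) implies (2). To extend it to larger issues, we assume that the electorate can exclude a value of such an issue while leaving all other issues undecided.

**Definition 2** *A rule is* responsive *if, for every issue $i$ with $|X_i|\ge3$, some profile has a winner set of the form $A\times X_{-i}$ with $A\ne X_i$.*

**Theorem 2** *For arbitrary finite issues and any language, the three conditions of Theorem 1 are equivalent for every neutral and responsive rule.*

For $p=1$, the only rule that can fail to be responsive is the one that always returns $X$. Theorem 2 therefore contains the continuous characterization of Young and Myerson.

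Responsiveness follows from a weak form of Pareto efficiency. Call a rule *locally efficient* if it never elects $x$ when all voters prefer some fixed alternative that differs from $x$ on one issue. Suppose that $r$ is anonymous, neutral and locally efficient, and that its language consists of all linear orders, or of CP-nets and includes the edgeless ones. Take one copy of each ballot that ranks a value $c$ first on issue $i$ under every setting. This profile is invariant under renamings of the other issues, so its winner set has the form $A\times X_{-i}$. Local efficiency gives $A=\{c\}$.

With a single issue, dropping continuity only allows ties to be broken by further scores. One might expect the same with several issues, but this is false.

**Proposition 1** *On $\mathcal O$-legal CP-nets over three binary issues, there is an anonymous, neutral and consistent rule that is not a scoring rule, even if scores may lie in an arbitrary linearly ordered abelian group.*

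## 4 Decomposable and distance-based models

In this section the language consists of CP-nets. Following [19], a noise model is *very weakly decomposable* if the local orders $N|_{i:d}$ are mutually independent given the correct alternative. Such a model is a distribution on all CP-nets, and we restrict its MLE to profiles from the language.

**Definition 3** *A rule is* local *if $r(P)$ depends only on the numbers $\#\{N\in P: N|_{i:d}={\succ}\}$, where $i\in[p]$, $d\in X_{-i}$, and $\succ$ is a linear order on $X_i$.*

Locality implies anonymity. It is closely related to the hypercubewise aggregation of [4].

**Theorem 3** *A neutral and responsive rule on a language of CP-nets is the MLE of a very weakly decomposable model if and only if it is local, consistent and continuous.*

For binary issues, such a model is *distance-based* if there are $q_0,\dots,q_{p-1}\in(0,1)$ such that $\Pr(f_i(d)=x_i\mid x)=q_k$ whenever $d$ and $x_{-i}$ are at Hamming distance $k$. In [19] these models are characterized by symmetries of their probabilities. We can now characterize the resulting rules by their choices alone.

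**Corollary 1** *Consider a language of binary CP-nets that is closed under permutations of the issues. A rule is the MLE of a distance-based model if and only if it is local, neutral, consistent and continuous, and commutes with permutations of the issues.*

## 5 Rules for a variable number of issues

From now on all issues are binary. We fix either the acyclic nets or the $\mathcal O$-legal nets as the language, and consider families $(r_p)_{p\ge1}$ with one rule for each number of issues. The next axiom is adapted from judgment aggregation [11].

**Definition 4** *A family is* agenda separable *if*
$$r_p(P)=r_{|I|}(P|_I)\times r_{|J|}(P|_J)$$
*whenever $I,J$ partition $[p]$ and no net in $P$ has an edge between $I$ and $J$. The issues in each part are renumbered in increasing order.*

A rule is *unanimous* if it returns $\{x\}$ whenever all nets have top $x$. The *threshold-one rule* is the scoring rule with $s(N,x)=\#\{i:f_i(x_{-i})=x_i\}$. It is the MLE of the distance-based model with $q_0>1/2$ and $q_k=1/2$ for $k\ge1$ [19].

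**Theorem 4** *The threshold-one rules form the only agenda separable family of local, neutral, consistent, continuous and unanimous rules.*

This rule is NP-hard to compute [19]. We next show that giving up locality and unanimity does little to help. Call a rule *simultaneous* if there are real weights $w_i(N)$ such that each issue $i$ is decided on its own by the sign of $\sum_{N\in P}w_i(N)$, with both values winning when the sum is zero. Under such a rule, the decision on one issue takes no account of the decisions on the others.

**Theorem 5** *Let $(r_p)$ be an agenda separable family of anonymous, neutral, consistent and continuous rules, where $r_1$ is majority voting. Either every $r_p$ is simultaneous, or there is a constant $k$ such that finding a winner is NP-hard even when each net has at most $k$ non-isolated issues.*

*If the rules are also locally efficient, then finding a winner is NP-hard even for $\mathcal O$-legal nets with at most one edge each.*

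The last statement applies to profiles on which sequential voting is well defined and easy to compute.

## 6 Conclusion

We showed that anonymity, consistency and continuity characterize the neutral MLEs on binary multi-issue domains, and the neutral, responsive MLEs on all multi-issue domains. Within these classes, one can establish that a rule has a statistical interpretation without first finding a noise model. For binary CP-nets, further axioms select the threshold-one rule. If unrelated issues are decided separately and a single issue by majority, then even local efficiency makes a neutral MLE NP-hard.

We do not know whether responsiveness can be omitted from Theorem 2. It also remains to describe the neutral and consistent rules that are not continuous. Proposition 1 shows that this will require more than lexicographic scores.

## Appendix: proofs

**Preliminaries for Theorems 1 and 2.** Taking logarithms shows that (1) implies (2), and (2) clearly implies (3).

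Suppose that a neutral rule has score $s$. Each function $s(gN,gx)$ defines the same rule, so their sum over $g\in G$ does too. We may thus assume that $s$ is *symmetric*, meaning that $s(gN,gx)=s(N,x)$. Then $\sum_N e^{s(N,x)}$ does not depend on $x$, and normalizing $e^{s(N,x)}$ gives a noise model whose MLE is the rule. Hence (2) implies (1).

It remains to prove that (3) implies (2). Let $V$ be a finite-dimensional rational vector space with a linear action of $G$. Call a map $r$ from $V$ to the nonempty subsets of $X$ *admissible* if the following hold.

- **(A1)** $r(tv)=r(v)$ for rational $t>0$, and $r(gv)=g\,r(v)$ for $g\in G$.
- **(A2)** $r(v+w)=r(v)\cap r(w)$ whenever the intersection is nonempty.
- **(A3)** For all $v,w$, we have $r(v+\varepsilon w)\subseteq r(v)$ for all sufficiently small rational $\varepsilon>0$.

Since $G$ is transitive on $X$, every $G$-invariant vector has winner set $X$. In particular, $r(0)=X$. The first two claims follow Young's method [20].

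**Claim 1** *An anonymous, neutral, consistent and continuous rule extends to an admissible map on $\mathbb Q^{\mathcal L}$.*

**Proof.** Identify a profile with its vector of ballot counts, and let $U$ contain each ballot once. Then $r(U)=X$, so $r(kP+lU)=r(P)$ for $k\ge1$ and $l\ge0$. Define $r(v)=r(kv+lU)$ for any such integers $k,l$ that make the argument a profile. Two choices $(k,l)$ and $(k',l')$ both give $r(kk'v+nU)$ for large $n$, so this is well defined.

Properties (A1) and (A2) are inherited. Continuity gives an $n$ with $r(nv+w)\subseteq r(v)$. By (A2), $r(tv+w)=r(nv+w)$ for all rational $t\ge n$, which gives (A3). □

For an admissible map, let $K_x$ be the closure of $\{v\in V:x\in r(v)\}$ in $V_{\mathbb R}=V\otimes\mathbb R$.

**Claim 2** *The sets $K_x$ are full-dimensional polyhedral cones that cover $V_{\mathbb R}$. Any two are equal or have disjoint interiors. For $v\in V$, we have $x\in r(v)$ if and only if $v\in K_x$.*

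**Proof.** The sets are closed convex cones by (A1) and (A2), and they cover the space. So one of them has nonempty interior, and by symmetry all do.

A rational interior point $w$ of $K_x$ lies in a simplex whose vertices are rational points at which $x$ wins. Hence $x\in r(w)$. For rational $v\in K_x$, the points $v+\varepsilon w$ with $\varepsilon>0$ are interior, so (A3) gives $x\in r(v)$.

Suppose that the interiors of $K_x$ and $K_y$ meet, and take a rational point $v$ in both. If $x\in r(w)$, then $y\in r(v+\varepsilon w)=r(v)\cap r(w)$ for small $\varepsilon$. Thus $K_x\subseteq K_y$, and likewise $K_y\subseteq K_x$.

Finally, for each $K_y\ne K_x$, choose a closed half-space that contains $K_x$ and whose interior misses $K_y$. The intersection of these half-spaces contains $K_x$. Its interior lies in $K_x$, because the cones cover the space. So the intersection equals $K_x$. □

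We say that real linear functionals $(s_x)$ *represent* $r$ if $r(v)=\arg\max_x s_x(v)$ for all $v\in V$.

**Proof of Theorem 1:** We show that every admissible map with $X=G=\{\pm1\}^p$ has a representation. Let $o=(1,\dots,1)$ and $K=K_o$.

We have $V=\bigoplus_{S\subseteq[p]}V_S$, where
$$V_S=\{v:gv=\chi_S(g)v\text{ for all }g\in G\}.$$
If $v\in V_S$ and $x\in r(v)$, then $\chi_S(x)v=xv\in K$. So the closed convex cone $K\cap(V_S)_{\mathbb R}$ and its negative cover $(V_S)_{\mathbb R}$. Such a cone is a half-space or the whole space. Write it as $\{\varphi_S\ge0\}$, where $\varphi_S=0$ in the second case. In particular, $\varphi_\emptyset=0$. Extend $\varphi_S$ by zero on the other summands.

Let $E=\{S:\varphi_S\ne0\}$. The linear map $\Phi=(\varphi_e)_{e\in E}:V_{\mathbb R}\to\mathbb R^E$ is onto. By convexity, $K$ contains every $v$ with $\Phi(v)\ge0$. Therefore $K=\Phi^{-1}(\bar K)$ for a polyhedral cone $\bar K$ that contains the nonnegative orthant.

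Put $Z(x)=\{e\in E:\chi_e(x)=-1\}$. For $t\in\mathbb R^E$ and $Z\subseteq E$, let $t^Z$ be $t$ with the signs of the coordinates in $Z$ reversed. Then
$$K_x=\Phi^{-1}\big(\bar K^{Z(x)}\big).$$

View the members of $E$ as vectors in $\mathbb F_2^p$, so that they form a binary matroid. Its *circuits* are the minimal linearly dependent subsets of $E$. Its *cocircuits* are the minimal nonempty sets of the form $Z(x)$. We use the following standard facts [16]:

- Every $Z(x)$ is a disjoint union of cocircuits and meets every circuit in an even number of elements.
- For distinct elements $e,f$ of a circuit $C$, some cocircuit $D$ has $C\cap D=\{e,f\}$.

**Claim 3** *For every cocircuit $D$ there is $a_D:D\to\mathbb R_{>0}$ such that $\sum_{e\in D}a_D(e)t_e\ge0$ for all $t\in\bar K$.*

**Proof.** For each $e\in E$, choose $v_e\in V_e$ with $\varphi_e(v_e)>0$. Then $r(v_e)=\{x:\chi_e(x)=1\}$.

Write $D=Z(y)$. For $e\in D$ we have $v_e\in K\setminus K_y$. By Claim 2, $\bar K$ and $\bar K^D$ therefore have disjoint interiors. Choose a nonzero functional $\ell$ that is nonnegative on $\bar K$ and nonpositive on $\bar K^D$, and define $a_D$ by
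$$\ell(t)-\ell(t^D)=\sum_{e\in D}a_D(e)t_e .$$
This expression is nonnegative on $\bar K$ and positive on its interior. Hence $a_D\ge0$, and $a_D(f)>0$ for some $f\in D$.

Fix $e\in D$ and let $u=v_e+\sum_{h\notin D}v_h$. By (A2), the winners at $u$ are the alternatives $x$ with $Z(x)\subseteq D\setminus\{e\}$. By the minimality of $D$, they all have $Z(x)=\emptyset$, and so $K_x=K$. Now (A3) gives $u-\varepsilon v_f\in K$ for some $\varepsilon>0$. It follows that
$$a_D(e)\varphi_e(v_e)\ge\varepsilon\, a_D(f)\varphi_f(v_f)>0. \qquad\Box$$

**Claim 4** *For every circuit $C$ there is $b_C:C\to\mathbb R_{>0}$ such that, for every cocircuit $D$ meeting $C$ in exactly two elements $e,f$,*
$$a_D(e)\,b_C(e)=a_D(f)\,b_C(f).\tag{1}$$

**Proof.** Let $\Delta$ be the simplex of nonnegative vectors that are supported on $C$ and have sum 1. For $e\in C$, let $A_e=\{t\in\Delta:t^{\{e\}}\in\bar K\}$. This set is closed and contains the facet $t_e=0$.

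The sets $A_e$ cover $\Delta$. Indeed, fix $t\in\Delta$ and $f\in C$. The cones $\bar K^{Z(x)}$ cover $\mathbb R^E$, so $t^{Z}\in\bar K$ for some set $Z=\{f\}\triangle Z(x)$. This set meets $C$ in an odd number of elements. Let $e$ be one of them. Then $t^{\{e\}}-t^Z\ge0$, so $t\in A_e$.

We next show that the sets $A_e$ have a common point; this is a form of the Knaster–Kuratowski–Mazurkiewicz lemma. Suppose that they do not. Order $C$ cyclically, write $e^+$ for the successor of $e$, and define a continuous map $F:\Delta\to\Delta$ by
$$F(t)_{e^+}=\frac{\operatorname{dist}(t,A_e)}{\sum_{f\in C}\operatorname{dist}(t,A_f)}.$$
By Brouwer's theorem, $F$ has a fixed point $t$, which lies in some $A_e$. Then $t_{e^+}=0$, so $t\in A_{e^+}$. Continuing around $C$ gives $t=0$, a contradiction.

Let $b_C$ be a common point. Applying Claim 3 to $b_C^{\{e\}}$ and $b_C^{\{f\}}$ gives the two inequalities that make up (1). Some coordinate of $b_C$ is positive, and any two coordinates occur together in an equation (1). So all of them are positive. □

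The next claim is a form of the known rigidity of binary matroids, which belongs to the theory of Tutte groups and foundations [1, 9]. We include a direct proof by the usual pivoting technique.

**Claim 5** *There is $\lambda:E\to\mathbb R_{>0}$ such that $a_D$ is proportional to $\lambda|_D$ for every cocircuit $D$.*

**Proof.** Let $B$ be a basis. For $e\in B$, let $D_B(e)$ be the cocircuit that meets $B$ only in $e$. For $f\notin B$, let $C_B(f)$ be the circuit contained in $B\cup\{f\}$. Let $H_B$ be the bipartite graph that joins $e$ to $f$ when $f\in D_B(e)$, or equivalently when $e\in C_B(f)$. For such an edge, $C_B(f)\cap D_B(e)=\{e,f\}$. By (1), we can define labels
$$\rho_B(e,f)=\frac{a_{D_B(e)}(f)}{a_{D_B(e)}(e)}=\frac{b_{C_B(f)}(e)}{b_{C_B(f)}(f)},\qquad \rho_B(f,e)=\rho_B(e,f)^{-1}.$$

A *pivot* on the edge $ef$ replaces $B$ by the basis $B'=B-e+f$. We have $D_{B'}(f)=D_B(e)$ and $C_{B'}(e)=C_B(f)$. For $h\in B\setminus\{e\}$ and $k\notin B\cup\{f\}$, there are three cases.

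**(i)** At least one of $hf$ and $ek$ is not an edge of $H_B$. Then $D_{B'}(h)=D_B(h)$ or $C_{B'}(k)=C_B(k)$, respectively. So the pivot changes neither the presence of the edge $hk$ nor its label.

In the other two cases, $hf$ and $ek$ are both edges. Since the matroid is binary, $D':=D_{B'}(h)$ equals $D_B(h)\triangle D_B(e)$. Thus $D'\cap C_B(f)=\{h,e\}$, and (1) gives
$$a_{D'}(e)/a_{D'}(h)=\rho_B(h,f)\rho_B(f,e).\tag{2}$$

**(ii)** $hk$ is also an edge of $H_B$. Then $D'\cap C_B(k)=\{h,e\}$, so the ratio in (2) also equals $\rho_B(h,k)\rho_B(k,e)$. Hence the labels around the four-cycle $h,f,e,k$ have product 1. The edge $hk$ is absent from $H_{B'}$.

**(iii)** $hk$ is not an edge of $H_B$. Then it is an edge of $H_{B'}$, and $D'\cap C_B(k)=\{e,k\}$. By (1), $a_{D'}(k)/a_{D'}(e)=\rho_B(e,k)$. Together with (2), this gives
$$\rho_{B'}(h,k)=\rho_B(h,f)\rho_B(f,e)\rho_B(e,k).$$

We show that the labels around every cycle of every $H_B$ have product 1. Otherwise, choose a shortest violating cycle over all bases. It has no chord, and by (ii) its length is at least six. Take consecutive vertices $h,f,e,k$ on it with $h,e\in B$, and pivot on $ef$. By (iii), these three edges can be replaced by one edge with the same product. Since the cycle is chordless, its other edges fall under (i). This produces a shorter violating cycle, a contradiction.

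Fix a basis $B$. Since all cycles have product 1, there is a positive $\lambda$ with $\rho_B(e,f)=\lambda(f)/\lambda(e)$ on all edges of $H_B$. Equivalently, each $a_{D_B(e)}$ is proportional to $\lambda$; equivalently again, each $b_{C_B(f)}$ is proportional to $1/\lambda$.

The same $\lambda$ still has this property after a pivot on $ef$. For edges at $e$ or $f$, this follows from $C_{B'}(e)=C_B(f)$ and $D_{B'}(f)=D_B(e)$. For the other edges it follows from (i) and (iii). Any two bases are connected by pivots, and every cocircuit is of the form $D_B(e)$ for some basis. □

Now define
$$s_x(v)=\sum_{e\in E}\lambda(e)\varphi_e(v)\chi_e(x).$$
Let $v\in K$ and $y\in X$. Splitting $Z(y)$ into cocircuits and applying Claims 3 and 5, we get
$$s_o(v)-s_y(v)=2\sum_{e\in Z(y)}\lambda(e)\varphi_e(v)\ge0 .$$
By symmetry, each $K_x$ is contained in $M_x=\{v:s_x(v)\ge s_y(v)\text{ for all }y\}$.

Conversely, an interior point of $M_x$ lies in some $K_y\subseteq M_y$. The functional $s_x-s_y$ vanishes at that point and is nonnegative near it, so it is zero. Hence $Z(x)=Z(y)$ and $K_y=K_x$. Taking closures gives $M_x=K_x$, and by Claim 2 the functionals $s_x$ represent $r$.

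**(End of the proof of Theorem 1.)** □

**Proof of Theorem 2:** Extend $r$ by Claim 1. Call $Y\subseteq X$ *attained* if $Y=r(u)$ for some $u\in V$. By (A1) and (A2), renamings and nonempty intersections of attained sets are attained.

Let $Y=r(u)$. By (A3), $r(v+tu)\subseteq Y$ for large rational $t$. By (A2), adding any further vector with winner set $Y$ then changes nothing. So we may define
$$r_Y(v)=r(v+tu)\quad\text{for all sufficiently large }t,$$
and this does not depend on the choice of $u$. The map $r_Y$ is invariant under positive scaling and satisfies (A2), and $r_{gY}(gv)=g\,r_Y(v)$. Moreover,
$$r_Y(v)=r(v)\cap Y\quad\text{whenever this set is nonempty.}\tag{3}$$
For $y\in Y$, we have $y\in r_Y(v)$ exactly when $v\in K_y-\mathbb R_{\ge0}u$. This cone is polyhedral and hence closed, so $r_Y$ also satisfies (A3).

A *box* is a product $Y=Y_1\times\dots\times Y_p$ in which every $Y_i\subseteq X_i$ has two elements.

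**Claim 6** *Every box is attained. So is every set obtained from a box by fixing the value of one issue $i$ with $|X_i|\ge3$.*

**Proof.** Let $|X_i|\ge3$ and $c\in X_i$. Responsiveness gives an attained set $A\times X_{-i}$ with $A\neq X_i$. Intersecting its renamings that allow the value $c$ shows that $\{x:x_i=c\}=r(u)$ for some $u$. By summing over the subgroup of $G$ that fixes $c$, we may take $u$ invariant under that subgroup.

Then $r(-u)$ is invariant under the same subgroup. It is disjoint from $r(u)$, since $r(0)=X$. Hence $r(-u)=\{x:x_i\ne c\}$. The sets in the claim are intersections of sets of this form. □

Fix a box $Y$. The transpositions of the pairs $Y_i$ generate a copy of $\{\pm1\}^p$, and $r_Y$ is admissible for this group. By the proof of Theorem 1, it has a representation $(s^Y_y)_{y\in Y}$. Average this representation over the subgroup of $G$ that maps $Y$ to itself, and then transport it to all other boxes by renaming. We obtain representations of all the maps $r_Y$ such that
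$$s^{gY}_{gy}(gv)=s^Y_y(v)\qquad\text{for all }g\in G.\tag{4}$$

**Claim 7** *The functional $\omega_{xy}=s^Y_x-s^Y_y$ is the same for all boxes $Y$ that contain $x$ and $y$.*

**Proof.** It suffices to compare two such boxes $Y,Y'$ that differ in one factor, say $Y_j=\{x_j,c\}$ and $Y'_j=\{x_j,c'\}$. Let $W=Y\cap Y'$. By Claim 6, $W=r(u)$ for some $u$. By (3), $r_Y(u)=W$, and $r_W(v)=r_Y(v+tu)$ for large $t$. Hence
$$r_W(v)=\arg\max_{z\in W}s^Y_z(v).$$

Identify $W$ with $\{\pm1\}^{[p]\setminus\{j\}}$, and write $s^Y_z=\sum_T\psi_T\chi_T(z)$ for $z\in W$. Decompose $V$ into the eigenspaces $V_T$ of the transpositions of the pairs $Y_i$ with $i\ne j$. By (4), $\psi_T$ vanishes on all eigenspaces other than $V_T$. So for $T\ne\emptyset$ and $v\in V_T$, the set $r_W(v)$ determines the sign of $\psi_T(v)$.

Let $\tau$ exchange $c$ and $c'$. It preserves each $V_T$ and fixes $W$ pointwise, so $r_W(\tau v)=r_W(v)$. Thus, for $T\neq\emptyset$, the functionals $\psi_T\circ\tau$ and $\psi_T$ have the same sign at every rational point. They are therefore positively proportional, and since $\tau$ is an involution they are equal. By (4), $s_z^{Y'}=s_z^Y\circ\tau$ for $z\in W$, which proves the claim. □

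**Claim 8** *If distinct alternatives $x,y,z$ differ only on issue $i$, then $\omega_{xy}+\omega_{yz}+\omega_{zx}=0$.*

**Proof.** Let $\Sigma$ be the group of permutations of $\{x_i,y_i,z_i\}$. For $v\in V$, put $w=\sum_{\sigma\in\Sigma}\operatorname{sgn}(\sigma)\,\sigma v$. Every alternative is fixed by some transposition in $\Sigma$, and every such transposition sends $w$ to $-w$. So $r(w)$ meets $r(-w)$, and (A2) gives $r(w)=X$. By (3) and (4),
$$0=\omega_{xy}(w)=2(\omega_{xy}+\omega_{yz}+\omega_{zx})(v).\qquad\Box$$

Consider walks in $X$ that change one issue at each step, and sum $\omega$ along them. Exchanging two consecutive steps on different issues preserves the sum, because both routes lie in one box. Merging two consecutive steps on the same issue preserves it, by Claim 8 and the identity $\omega_{xy}=-\omega_{yx}$. These operations reduce every closed walk to the empty walk.

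Consequently, there are functionals $s_x$ with $\omega_{xy}=s_x-s_y$ whenever $x,y$ differ on one issue. Taking a walk inside a box extends this identity to all pairs.

Finally, let $x\in r(v)$ and $y\in X$, and choose a box $Y$ that contains both. By (3), $r_Y(v)=r(v)\cap Y$. Hence $s_x(v)\ge s_y(v)$, with equality exactly when $y\in r(v)$. So the functionals $s_x$ represent $r$.

**(End of the proof of Theorem 2.)** □

**Proof of Proposition 1:** For each $S\subseteq[3]$ of size one or two, let $i=\max S$ and put
$$m_S(P)=\sum_{N\in P}\mathbb E_x\big[f_i^N(x_{-i})\,\chi_{S\setminus\{i\}}(x)\big],$$
where $x$ is uniform on $X$. Then $m_S(gP)=\chi_S(g)m_S(P)$. Take an $\mathcal O$-legal net $N$ with $f_i=\chi_{S\setminus\{i\}}$. For $\epsilon=\pm1$, the four nets $gN$ with $\chi_S(g)=\epsilon$ form a profile with $m_S=4\epsilon$ and all other $m_T=0$. Denote this profile by $[\chi_S=\epsilon]$.

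Let $r_0$ start with $X$ and successively retain the maximizers of $m_S(P)\chi_S(x)$ for $S=\{1\},\{2,3\},\{2\},\{1,3\}$. Let $r'$ continue with $\{3\}$ and then $\{1,2\}$. Let $r''$ continue with these two sets in the opposite order. All three rules are anonymous, neutral and consistent.

The rules $r'$ and $r''$ can differ only if $x_3$ and $x_1x_2$ both vary on $r_0(P)$ while their product is constant there. Now $r_0(P)$ is a coset of the common kernel of some of the characters $x_1,x_2x_3,x_2,x_1x_3$. So this happens only if it is a coset of $\{o,(1,-1,-1)\}$ or of $\{o,(-1,1,-1)\}$. We say that $P$ has type A or type B, respectively. Let $r=r'$ on profiles of type A and $r=r''$ on all others. This rule is anonymous and neutral.

To check consistency, suppose that $r(P)\cap r(Q)\ne\emptyset$. Then $r_0(P+Q)=r_0(P)\cap r_0(Q)$. If one of the types is absent from $P,Q,P+Q$, then $r$ agrees on all three profiles with $r'$, or on all three with $r''$, and we are done. Otherwise, one of $P,Q$ has type A and the other has type B. Then $r_0(P+Q)$ is a singleton, which equals both $r(P+Q)$ and $r(P)\cap r(Q)$.

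Let $x=(1,-1,1)$, $y=(1,1,-1)$, $z=(-1,1,1)$ and $Q=[\chi_{\{3\}}=1]+[\chi_{\{1,2\}}=1]$. We have the following outcomes.

| $P$ | $r(P)$ | $r(P+Q)$ |
|---|---|---|
| $[\chi_{\{1\}}=1]+[\chi_{\{2,3\}}=-1]$ | $\{x,y\}$ | $\{x\}$ |
| $[\chi_{\{2\}}=1]+[\chi_{\{1,3\}}=-1]$ | $\{y,z\}$ | $\{y\}$ |
| $[\chi_{\{3\}}=1]+2[\chi_{\{1,2\}}=-1]$ | $\{x,z\}$ | $\{x,z\}$ |

If $r$ had scores in an ordered abelian group, the total scores in $Q$ would satisfy $s(Q,x)>s(Q,y)>s(Q,z)=s(Q,x)$, which is impossible. □

**Proof of Theorem 3:** The axioms are necessary, since the log-likelihood is linear in the counts of Definition 3.

Conversely, Theorem 2 gives a symmetric score $s$. Subtracting its mean over $x$, we may assume that it is *centered*, meaning that $\sum_xs(N,x)=0$. Extend the counts linearly to $V=\mathbb Q^{\mathcal L}$. If all counts of $v$ vanish, then the profiles $kv+lU$ and $lU$ have the same counts, for suitable $k$ and $l$. Locality gives $r(v)=X$, and so $s(v,x)=0$ for all $x$. Therefore $s$ is a linear function of the counts:
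$$s(N,x)=\sum_{i,d}\sigma_x(i,d,N|_{i:d}).\tag{5}$$
By averaging, we may assume that $\sigma$ is invariant under the simultaneous action of $G$ on all its arguments.

Draw the orders $N|_{i:d}$ independently, with probabilities proportional to $\exp\sigma_x(i,d,\cdot)$. By invariance, the product of the normalizing constants does not depend on $x$. The log-likelihood is therefore $s(N,x)$ minus a constant. □

**Proof of Corollary 1:** Necessity is immediate. For sufficiency, repeat the preceding proof, averaging $s$ and $\sigma$ over permutations of the issues as well as renamings. Then $\sigma_x(i,d,\succ)$ depends only on the distance between $d$ and $x_{-i}$, and on whether $\succ$ ranks $x_i$ first. The resulting model is distance-based. □

The last two theorems need scores that are compatible across different numbers of issues. Let $[y]$ denote the edgeless net with top $y$.

**Claim 9** *A family satisfying the hypotheses in the first sentence of Theorem 5 has symmetric, centered scores $s_p$ such that $s_1([y],x)=xy$ and*
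$$s_p(N,x)=s_{|I|}(N|_I,x_I)+s_{|J|}(N|_J,x_J)\tag{6}$$
*whenever $N$ has no edge between the parts $I,J$ of a partition of $[p]$.*

**Proof.** Take symmetric, centered scores from Theorem 1, and write
$$s_p(N,x)=\sum_{S\ne\emptyset}w_p(N,S)\chi_S(x).$$
Agenda separability extends to rational linear combinations of nets without edges between $I$ and $J$. To see this, clear denominators and add a large multiple of the sum of all such nets. That sum and its two restrictions are invariant under renaming, so they do not affect the winners.

Let $u_j=2^{-p}\sum_y y_j[y]$. By symmetry, $s_p(u_j,x)=\alpha_{p,j}x_j$ for some number $\alpha_{p,j}$. This number is positive, because $r_p$ is issue-by-issue majority on edgeless nets. Let $x^j$ be $x$ with issue $j$ reversed, and put
$$\mu_j(N,x)=\big(s_p(N,x)-s_p(N,x^j)\big)/\alpha_{p,j}.$$
For rational $\theta$ and large $t$, the alternative $x$ wins at
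$$N-\theta x_ju_j+t\sum_{l\ne j}x_lu_l$$
if and only if $\mu_j(N,x)\ge2\theta$. Suppose that $N$ has no edge between $I$ and $J$, and that $j\in I$. The restriction of this vector to $I$ is the same test for $N|_I$ and $x_I$. Its restriction to $J$ elects $x_J$. Hence
$$\mu_j(N,x)=\mu_j(N|_I,x_I),\tag{7}$$
where $j$ is renumbered on the right.

Call issues $i<j$ of $[k]$ *linked* if $w_k(N,S)\ne0$ for some $N$ and some $S\supseteq\{i,j\}$. Copy this $N$ into $[p]$ along an increasing map $\eta:[k]\to[p]$, leaving the other issues isolated. Comparing the coefficients of $\chi_{\eta(S)}$ in (7), once for $\eta(i)$ and once for $\eta(j)$, gives
$$\alpha_{p,\eta(i)}/\alpha_{p,\eta(j)}=\alpha_{k,i}/\alpha_{k,j}=:\kappa .$$
For $p=4k$, each of the pairs $(k,2k)$, $(2k,3k)$ and $(k,3k)$ occurs as $(\eta(i),\eta(j))$. So $\kappa^2=\kappa$, and $\kappa=1$.

Thus $\alpha_{k,j}$ is constant on each connected component of the graph of linked issues. The score $s_k$ is a sum of terms, one for each component, that involve only the coordinates of $x$ in that component. Dividing each term by its value of $\alpha$ preserves the winners and makes every $\alpha_{k,j}$ equal to 1. By (7), the two sides of (6) now change equally when any one issue is reversed. Both are centered, so they are equal. □

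**Proof of Theorem 4:** The threshold-one rules are local and neutral scoring rules, and their scores add over unrelated groups of issues. They are unanimous because the top of an acyclic net is its only alternative with score $p$.

Conversely, let a family satisfy the axioms. By Theorem 1 and unanimity, $r_1$ is majority voting. Take the scores from Claim 9. They are symmetric and centered, so the derivation of (5) applies to them. Writing each $\sigma_x(i,d,\cdot)$ as an affine function of $f_i(d)$ and using its invariance, we get
$$s_p(N,x)=\sum_i x_i\,(L_{p,i}f_i)(x_{-i}),\qquad (L_{p,i}f)(z)=\sum_d\beta_{p,i}(zd)f(d),$$
for some real functions $\beta_{p,i}$. There is no constant term, because $s_p$ is centered. Edgeless nets show that $L_{p,i}1=1$, so $L_{p,i}$ preserves the mean of a function. Applying (6) to nets in which only issue $i$ has parents shows that $L_{p,i}f$ is unchanged when new issues, on which $f$ does not depend, are inserted anywhere.

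Fix $p$ and $i$, write $L=L_{p,i}$, and let $T$ be the set of issues that the language allows as parents of $i$. We must show that $Lf=f$ for all $f:\{\pm1\}^T\to\{\pm1\}$. By inserting two issues at the front, we may assume that $|T|\ge2$.

Replace issue $i$ by $m$ consecutive copies, each with table $f$. Give every other issue $j$ no parents and a preferred value $y_j$. This net belongs to the language, and its score is
$$\sum_{j\ne i}y_jx_j+Lf(x_T)\sum_{\text{copies }c}x_c .$$
By unanimity, its top maximizes this score. Hence, for all $y$ and $z$,
$$(p-1)+m\,f(y_T)\,Lf(y_T)\ \ge\ -(p-1)+m\,|Lf(z_T)| .$$
Letting $m\to\infty$ shows that $f\cdot Lf$ is everywhere equal to $\max|Lf|$. So $Lf=\gamma f$ for some constant $\gamma$. If $f$ has nonzero mean, then $\gamma=1$.

The tables that equal $-1$ at no more than one point have nonzero mean, and they span all real functions on $\{\pm1\}^T$. So $L$ is the identity on these functions. Therefore $s_p(N,x)=\sum_ix_if_i(x_{-i})$, which defines the threshold-one rule. □

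**Proof of Theorem 5:** Take the scores from Claim 9, with coefficients $w_p(N,S)$. If these vanish whenever $|S|\ge2$, then every $r_p$ is simultaneous.

Otherwise, fix a net $N$ on $k$ issues and a set $S$ containing two issues $i<j$ such that $w=w_k(N,S)\ne0$. Also fix an integer $h>2^k|w|$. These are constants of the family. We reduce from MAX-CUT, which is NP-hard [10].

For an increasing map $\eta:[k]\to[p]$, define a profile $Q_\eta$ as follows. For every $g\in\{\pm1\}^k$ with $\chi_S(g)=-\operatorname{sign}(w)$, include two nets that carry $gN$ on $\eta([k])$ and have all other issues isolated. One prefers $1$ on all the other issues, and the second prefers $-1$ on them. By (6) and the orthogonality of characters, the total score of $Q_\eta$ is
$$-2^k|w|\,\chi_{\eta(S)}(x).$$
For an issue $l$, let $R_l$ consist of two edgeless nets that both prefer $x_l=1$ and disagree on everything else. Its total score is $2x_l$.

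Given a graph, create one issue for each vertex. For each edge $uv$ with $u<v$, insert $k-2$ new issues: $i-1$ just before $u$, $j-i-1$ just after $u$, and $k-j$ just after $v$. Each edge now determines an increasing map $\eta$ that sends $i,j$ to $u,v$ and the rest of $[k]$ to the new issues of that edge. The profile consists of $Q_\eta$ for every edge and $hR_l$ for every new issue $l$. It can be constructed in polynomial time, and each net has at most $k$ non-isolated issues.

Changing a new issue from $-1$ to $1$ gains $4h$ and loses at most $2^{k+1}|w|$. So all new issues equal $1$ in every winner. On such alternatives the total score is a constant minus $2^k|w|\sum_{uv}x_ux_v$, where the sum is over the edges of the graph. Every winner therefore gives a maximum cut.

Finally, suppose that the rules are locally efficient. Let $N$ be the two-issue net with $f_1=1$ and $f_2=x_1$, and let $N'=(-1,-1)N$, which has $f_1=-1$ and $f_2=x_1$. Both nets prefer $(1,1)$ to $(1,-1)$, so the profile $(N,N')$ does not produce a complete tie. Its total score is $2w_2(N,\{1,2\})x_1x_2$, and hence $w_2(N,\{1,2\})\ne0$. With this choice of $N$, the reduction uses only $\mathcal O$-legal nets with at most one edge. □
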